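\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\AVaR}{\text{AV@R}}
\newcommand{\VaR}{\text{V@R}}

\title{Risk Preference Persuasion without Optimal Transport:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Information can change the risk preference with which a receiver evaluates a loss. Theorem~1 of Liu's \emph{Bayesian Risk Preference Persuasion} states that a sender can lower the receiver's average risk if his gain at one posterior belief exceeds a threshold built from Wasserstein distances. The statement omits the probability $\gamma$ of the accompanying posterior, and we show by a two-state example that it is false in this generality. We then prove, for every $\gamma\in(0,1)$, a strengthening of the weighted statement that the original argument establishes. The proof only bounds an average by a maximum. It also gives the unweighted statement whenever $\gamma\le\max\{1/2,\alpha\}$, where $\alpha$ is the receiver's confidence level. Separately, for $0<\alpha<1$ and fully supported beliefs, we give a different threshold that is valid with no condition on $\gamma$.
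\end{abstract}

\noindent\textbf{Keywords:} risk preference persuasion, information design, average value-at-risk

\section{Introduction}
\label{sec:intro}

A decision-maker who uses average value-at-risk (AV@R) can keep her evaluations consistent over time by adjusting her confidence level when she learns the state \cite{pp}. The adjustment depends on what she believed beforehand. A sender who controls her information can therefore influence her risk preference. When does this influence help him?

Liu \cite{liu} formulates this question and addresses it in Theorem~1 of that paper. The prior is split into a favorable posterior, where the sender gains more than $\epsilon$, and an accompanying posterior, where he loses at most a quantity $B$. The theorem asserts that persuasion is beneficial if $\epsilon>B$. The bound $B$ is derived from a coupling construction for mixture distributions, the Wasserstein continuity of AV@R, and a three-term estimate based on the time-consistent decomposition of AV@R. If the accompanying posterior has probability $\gamma$, this argument shows that the sender benefits when $(1-\gamma)\epsilon\ge\gamma B$. The weights are missing from the stated theorem.

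This paper shortens the proof and corrects the statement. It makes three contributions.
\begin{itemize}
\item \textbf{A short proof}. Theorem~\ref{thm:main} proves the weighted statement for every $\gamma\in(0,1)$, with $B$ replaced by a constant that is no larger and has no transport terms. It thus covers every case established by the original argument. It also proves that $\epsilon>B$ suffices when $\gamma\le\max\{1/2,\alpha\}$, where $\alpha$ is the initial confidence level. None of the three ingredients above is used.
\item \textbf{A counterexample}. We do not prove the unweighted statement for all $\gamma$, because it is false. In Proposition~\ref{prop:example}, the inequality $\epsilon>B$ holds for every fully supported accompanying posterior, and yet no signal rule benefits the sender.
\item \textbf{A threshold without weights}. For $0<\alpha<1$ and fully supported beliefs, Theorem~\ref{thm:free} shows that the sender benefits if his gain at some posterior exceeds the gap, at the prior, between the largest revised risk and the value-at-risk. Theorem~\ref{thm:main} does not depend on this supplement.
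\end{itemize}

\subsection{Literature review}

We draw on work in information design and on the theory of risk measures.

The splitting of a prior into posteriors goes back to Aumann and Maschler \cite{am}. Kamenica and Gentzkow \cite[Proposition~2]{kg} show that a sender benefits if there is information he would share and the receiver's preference is discrete at the prior. They place the accompanying posterior where the receiver's default response remains optimal, an idea that we reuse for Theorem~\ref{thm:free}. Anunrojwong, Iyer and Lingenbrink \cite{ail} extend this criterion to utilities that are nonlinear in beliefs. Chen \cite{chen} studies the computation of optimal signals for a receiver who ranks actions by conditional value-at-risk. The closest work is Liu \cite{liu}. The model, the constants $M_0$ and $M'$ below, and the plan of comparing a gain at one posterior with a loss at another all come from that paper. Our simplification is the observation that these two constants alone control the loss.

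The rule for revising preferences is the decomposition of Pflug and Pichler \cite{pp}. Lemma~\ref{lem:quantile} is the familiar quantile description of optimal AV@R dual variables, and we prove it with the inequality underlying the minimization formula of Rockafellar and Uryasev \cite{ru}.

\subsection{Paper organization}

Section~\ref{sec:framework} recalls the model. Section~\ref{sec:perse} states the results, and Section~\ref{sec:conclusion} concludes. The counterexample is worked out in Appendix~\ref{app:example}, and the remaining proofs are in Appendix~\ref{app:proofs}.

\section{Framework}
\label{sec:framework}

\subsection{Uncertainty, states, and signals}

Let $T$ be a finite set of states. Each $t\in T$ carries a probability measure $P_t$ on a space $\Omega$, and the loss $Y:\Omega\to\mathbb{R}$ is bounded and measurable. A belief $\mu\in\Delta(T)$ determines the mixture $Q_\mu:=\sum_t\mu(t)P_t$. We write $\E_\mu[x_t]:=\sum_t\mu(t)x_t$. The prior $\mu_0$ is fully supported.

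A signal rule induces a distribution $\eta$ of posteriors that is Bayes-plausible, meaning that its mean is $\mu_0$. Conversely, a finite convex combination $\mu_0=\sum_s\eta_s\mu_s$ is induced by the rule $\pi(s|t)=\eta_s\mu_s(t)/\mu_0(t)$. We therefore work directly with such splittings.

\subsection{Risk preference and its revision}

The receiver starts with $\AVaR_\alpha$, where $\alpha\in[0,1)$. Put $\beta:=1-\alpha$. The value-at-risk $\VaR_u$ is the lower $u$-quantile, and the risk in state $t$ at tail probability $p\in(0,1]$ is
\begin{equation*}
a_t(p):=\AVaR_{1-p}(Y|t)=\frac1p\int_0^p\VaR_{1-u}(Y|t)\,du .
\end{equation*}
Let $a_t(0)$ be the essential supremum of $Y$ under $P_t$. Then $a_t$ is continuous on $[0,1]$. At belief $\mu$, the receiver revises her confidence level in state $t$ to $1-p_t$, where $p=(p_t)_{t\in T}$ solves
\begin{equation}
\max\big\{\E_\mu[p_t\,a_t(p_t)]:\ p\in[0,1]^T,\ \E_\mu[p_t]=\beta\big\}.
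\label{eq:revision}
\end{equation}
This is the revision problem of \cite{liu}, with the dual variables $Z_t$ rescaled to $p_t=\beta Z_t$.

\subsection{Risk preference persuasion}

As in \cite{liu}, ties are broken in favor of the sender. From the compact set of solutions of \eqref{eq:revision}, fix one, $p(\mu)$, that minimizes $\E_\mu[a_t(p_t)]$. The revised risks and the average risk are
\begin{equation*}
r_t(\mu):=a_t(p_t(\mu)),\qquad \hat v(\mu):=\E_\mu[r_t(\mu)].
\end{equation*}
A Bayes-plausible $\eta$ \emph{decreases average risk} if $\E_\eta\hat v(\mu)<\hat v(\mu_0)$. Define
\begin{equation*}
D(\mu):=\E_\mu[r_t(\mu)-r_t(\mu_0)].
\end{equation*}
Since $\E_\mu[r_t(\mu_0)]$ is linear in $\mu$, every Bayes-plausible $\eta$ satisfies
\begin{equation}
\E_\eta\hat v(\mu)-\hat v(\mu_0)=\E_\eta D(\mu).
\label{eq:identity}
\end{equation}

\section{Preference persuasion per se}
\label{sec:perse}

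\subsection{When does a splitting benefit the sender?}

Suppose that there is information that the sender would share, in the form of a belief $\mu''$ at which he gains more than $\epsilon>0$. Let $\mu'$ be an accompanying belief, so that
\begin{equation}
D(\mu'')<-\epsilon,\qquad \mu_0=\gamma\mu'+(1-\gamma)\mu'',\qquad 0<\gamma<1.
\label{eq:split}
\end{equation}
Set
\begin{equation*}
M_0:=\max_t|r_t(\mu_0)|,\qquad M':=\max_t|r_t(\mu')|,\qquad m:=\max\Big\{1,\frac{\alpha}{1-\alpha}\Big\}.
\end{equation*}
When $T$ and $\Omega$ carry metrics and $Y$ has Lipschitz constant $L(Y)$, Liu's threshold is
\begin{equation*}
B:=\frac{L(Y)}{1-\alpha}\big(W_1(\mu_0,\mu')+G(\mu_0,\mu')\big)+M_0\big(2\,\mathrm{d}_{TV}(\mu_0,\mu')+m\big)+M'm .
\end{equation*}
Here $W_1$ is the order-$1$ Wasserstein distance and $\mathrm{d}_{TV}$ is the total variation distance. The term $G(\mu_0,\mu')$ is the mean of $W_1(P_t,P_{t'})$ under an optimal transport plan between $\mu_0$ and $\mu'$.

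Theorem~1 of \cite{liu} asserts that persuasion can decrease average risk if $\epsilon>B$. Its setting \eqref{eq:split} is specified in its proof, with no further condition on $\gamma$. The work there goes into the estimate $|D(\mu')|\le B$ \cite[Lemmas~4--6]{liu}. However, $D(\mu')$ is an average of numbers whose absolute values are at most $M_0+M'$, and $M_0+M'\le B$. This gives the following result.

\begin{theorem}
\label{thm:main}
The splitting \eqref{eq:split} decreases average risk if
\begin{equation}
(1-\gamma)\,\epsilon\ \ge\ \gamma\,(M_0+M').
\label{eq:main}
\end{equation}
In particular, it does so in each of the following cases:
\begin{enumerate}
\item[(i)] $(1-\gamma)\epsilon\ge\gamma B$, with any $\gamma\in(0,1)$;
\item[(ii)] $\epsilon>B$ and $\gamma\le\max\{1/2,\alpha\}$.
\end{enumerate}
\end{theorem}

Case (i) is what the argument in \cite{liu} establishes. Case (ii) is the statement in \cite{liu}, restricted to a range of weights. Condition \eqref{eq:main} itself needs no metric and no Lipschitz assumption.

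\subsection{Can the weights be ignored?}

A rare gain need not offset a frequent loss, so the given splitting may fail when $\gamma$ is large. One could still hope that $\epsilon>B$ forces some other signal rule to succeed. To settle this, we need to know the solutions of \eqref{eq:revision}. Call $\nu\in\mathbb{R}$ a \emph{quantile at $\mu$} if $Q_\mu(Y>\nu)\le\beta\le Q_\mu(Y\ge\nu)$, and let
\begin{equation*}
I_t(\nu):=\big[P_t(Y>\nu),\,P_t(Y\ge\nu)\big].
\end{equation*}

\begin{lemma}
\label{lem:quantile}
Let $\nu$ be a quantile at $\mu$. A feasible $p$ solves \eqref{eq:revision} if and only if $p_t\in I_t(\nu)$ for all $t$ with $\mu(t)>0$.
\end{lemma}

The lemma makes $\hat v$ explicit in small instances. One of them shows that Theorem~1 of \cite{liu} needs an additional hypothesis.

\begin{proposition}
\label{prop:example}
There is an instance with two states, four outcomes, $\alpha=1/2$, and a fully supported belief $\mu''$, in which the following hold with $\epsilon=3$.
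\begin{enumerate}
\item[(i)] $D(\mu'')<-\epsilon$, and $\epsilon>B$ for every fully supported accompanying belief $\mu'$.
\item[(ii)] No Bayes-plausible distribution of posteriors decreases average risk.
\end{enumerate}
\end{proposition}

The instance uses negative losses, as it must. If $Y\ge0$, then $\epsilon<-D(\mu'')\le M_0\le B$, so the hypothesis $\epsilon>B$ is never met.

The weights can be dropped if the threshold is changed and a third signal is allowed.

\begin{theorem}
\label{thm:free}
Let $0<\alpha<1$, let $\nu$ be $\VaR_\alpha(Y)$ under $Q_{\mu_0}$, and put $R:=\max_t r_t(\mu_0)-\nu$. If $D(\mu'')<-R$ for some fully supported $\mu''$, then a splitting into at most three fully supported posteriors decreases average risk.
\end{theorem}

If $\nu\ge-M'$, then $R\le M_0+M'\le B$. So for $0<\alpha<1$ and fully supported $\mu''$, Liu's statement also holds for every $\gamma$ provided that $\nu\ge-M'$.

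\section{Conclusion}
\label{sec:conclusion}

Once the probabilities of the two posteriors are restored, Liu's sufficient condition follows from bounding an average by a maximum. Without them, the condition is sufficient when $\gamma\le\max\{1/2,\alpha\}$, but not in general. We have not determined the largest range of $\gamma$ on which it is sufficient. The separate results of \cite{liu} on persuasion with actions and on reinsurance are not examined here.

\appendix

\section{An example in which persuasion is not beneficial}
\label{app:example}

This appendix proves Proposition~\ref{prop:example}. Let $\alpha=1/2$, and let $T=\{1,2\}$ with the two states at distance $1$. Let $\Omega=\{1,-1,-11,-12\}$ with the usual distance, and let $Y(\omega)=\omega$, so that $L(Y)=1$. With $\delta_x$ denoting the point mass at $x$, put
\begin{equation*}
P_1=\tfrac12\delta_{1}+\tfrac12\delta_{-11},\qquad P_2=\tfrac13\delta_{-1}+\tfrac23\delta_{-12}.
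\end{equation*}
Then $a_1(p)=-11+\frac6p$ for $p\ge\frac12$, and $a_2(p)=-12+\frac{11}{3p}$ for $p\ge\frac13$. Identify a belief with the probability $q$ of state $2$. The prior is $q_0=\frac1{50}$, and the favorable belief is $q''=\frac{19}{20}$. Note that $Q_q(Y>-11)=\frac12-\frac q6$ and $Q_q(Y\ge-11)=1-\frac{2q}3$.

\paragraph{Case 1: $0<q\le\frac34$.}
Here $-11$ is a quantile. Lemma~\ref{lem:quantile} forces $p_2=\frac13$, and feasibility gives $p_1=\frac{3-2q}{6(1-q)}$. Hence
\begin{equation*}
r_1(q)=\frac{3-14q}{3-2q},\qquad r_2(q)=-1,\qquad \hat v(q)=f(q):=\frac{9}{3-2q}-8q-2 .
\end{equation*}

\paragraph{Case 2: $\frac34\le q<1$.}
Here $-12$ is a quantile. Lemma~\ref{lem:quantile} forces $p_1=1$, and feasibility gives $p_2=\frac{2q-1}{2q}$. Hence $r_1(q)=-5$ and $r_2(q)=-12+\frac{22q}{3(2q-1)}$. Since $q^2\ge2q-1$,
\begin{equation*}
\hat v(q)=-5-7q+\frac{22}{3}\cdot\frac{q^2}{2q-1}\ \ge\ \frac73-7q .
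\end{equation*}

The revision is unique in both cases, so tie-breaking plays no role. The formulas for $\hat v$ extend to the endpoints, where $\hat v(0)=a_1(\frac12)=1$ and $\hat v(1)=a_2(\frac12)=-\frac{14}3$.

\paragraph{The hypothesis holds.}
For $0<q\le q_0$ we have $0<r_1(q)<1$ and $r_2(q)=-1$. At $q''$ we have $r_1=-5$ and $r_2=-\frac{115}{27}<-4$. Both revised risks fall by more than $3$, so $D(q'')<-3$.

A fully supported accompanying belief has $0<q'<q_0$, and thus $M_0=M'=m=1$. Put $d:=q_0-q'<\frac1{50}$. The optimal transport plan moves mass $d$ between the two states, and $\Omega$ has diameter $13$. Therefore $W_1(\mu_0,\mu')=\mathrm{d}_{TV}(\mu_0,\mu')=d$ and $G(\mu_0,\mu')\le13d$. It follows that
\begin{equation*}
B\le2(d+13d)+(2d+1)+1=2+30d<3 .
\end{equation*}

\paragraph{The conclusion fails.}
The function $f$ is convex on $[0,1]$. Its tangent line $\ell$ at $q_0$ therefore satisfies $\ell\le f=\hat v$ on $[0,\frac34]$, and in particular $\ell(0)\le1$. The slope of $\ell$ is $18/(2.96)^2-8<-\frac{17}3$. So for $\frac34\le q\le1$,
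\begin{equation*}
\ell(q)\le1-\tfrac{17}3q\le\tfrac73-7q\le\hat v(q).
\end{equation*}
Thus $\ell\le\hat v$ on $[0,1]$, and every Bayes-plausible $\eta$ satisfies $\E_\eta\hat v\ge\E_\eta\ell=\ell(q_0)=\hat v(q_0)$. \qed

\section{Proofs from Section \ref{sec:perse}}
\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For every $t$ we have $r_t(\mu')-r_t(\mu_0)\le M_0+M'$, so $D(\mu')\le M_0+M'$. By \eqref{eq:identity}, the splitting changes the average risk by
\begin{equation*}
\gamma D(\mu')+(1-\gamma)D(\mu'')<\gamma(M_0+M')-(1-\gamma)\epsilon\le0 .
\end{equation*}
For the two special cases, dropping nonnegative terms gives $B\ge m(M_0+M')$. Then (i) implies \eqref{eq:main} because $m\ge1$, and (ii) implies \eqref{eq:main} because $\gamma\le\max\{1/2,\alpha\}$ is equivalent to $\gamma/(1-\gamma)\le m$.
\end{proof}

The remaining proofs serve only the counterexample and the threshold without weights.

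\begin{proof}[Proof of Lemma~\ref{lem:quantile}]
On $(0,1)$, the function $u\mapsto\VaR_{1-u}(Y|t)-\nu$ is positive to the left of $I_t(\nu)$, zero in its interior, and negative to its right. Hence, for $p_t\in[0,1]$,
\begin{equation}
p_t\big(a_t(p_t)-\nu\big)=\int_0^{p_t}\big(\VaR_{1-u}(Y|t)-\nu\big)\,du\le\E_{P_t}(Y-\nu)_+,
\label{eq:tail}
\end{equation}
with equality exactly when $p_t\in I_t(\nu)$. Averaging over $t$ bounds the objective of \eqref{eq:revision} by $\beta\nu+\E_{Q_\mu}(Y-\nu)_+$, with equality exactly under the stated condition. Some feasible $p$ meets that condition, because $\beta$ lies between the $\mu$-averages of the left and right endpoints of the intervals $I_t(\nu)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
Write $p:=p(\mu_0)$ and $h(\mu):=\E_\mu[p_t]-\beta$. The function $h$ is affine and $h(\mu_0)=0$. Since $\nu$ is a quantile at $\mu_0$, Lemma~\ref{lem:quantile} gives $p_t\in I_t(\nu)$ for all $t$. By the definition of $a_t$,
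\begin{equation}
a_t(x)\ge\nu\quad\text{whenever } P_t(Y\ge\nu)>0 \text{ and } 0\le x\le P_t(Y\ge\nu).
\label{eq:above}
\end{equation}
Applying this to a state with $p_t>0$ shows that $R\ge0$.

First, we claim that $h(\mu'')<0$. Otherwise $Q_{\mu''}(Y\ge\nu)\ge\E_{\mu''}[p_t]\ge\beta$, so some quantile at $\mu''$ is at least $\nu$. Lemma~\ref{lem:quantile} then gives $p_t(\mu'')\le P_t(Y\ge\nu)$ for all $t$. If this probability is positive, \eqref{eq:above} yields $r_t(\mu'')\ge\nu\ge r_t(\mu_0)-R$. If it is zero, then $p_t(\mu'')=p_t=0$ and $r_t(\mu'')=r_t(\mu_0)$. Hence $D(\mu'')\ge-R$, a contradiction.

Second, we choose a belief that offsets $\mu''$. By the claim, some $p_t$ is less than $\beta$. Since $h(\mu_0)=0$ and $\mu_0$ is fully supported, some state $j$ has $h(\delta_j)=p_j-\beta>0$. At the belief $\delta_j$, feasibility forces the tail probability $\beta$ in state $j$. By \eqref{eq:tail} and its equality case, $\beta(a_j(\beta)-\nu)\le p_j(r_j(\mu_0)-\nu)$. Therefore
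\begin{equation*}
D(\delta_j)=a_j(\beta)-r_j(\mu_0)\le\frac{p_j-\beta}{\beta}\big(r_j(\mu_0)-\nu\big)\le\frac{h(\delta_j)}{\beta}\,R .
\end{equation*}
As $0<-h(\mu'')\le\beta$ and $D(\mu'')<-R\le0$, the belief $\sigma=\delta_j$ satisfies
\begin{equation}
h(\sigma)>0,\qquad h(\sigma)D(\mu'')-h(\mu'')D(\sigma)<0 .
\label{eq:offset}
\end{equation}
The function $D$ is continuous at $\delta_j$. Indeed, as $\mu\to\delta_j$, feasibility forces $p_j(\mu)\to\beta$, while the other states have bounded risks and vanishing weights. So \eqref{eq:offset} also holds for some fully supported $\sigma$, which we now fix.

Finally, give $\mu''$ the probability $c\,h(\sigma)$ and $\sigma$ the probability $-c\,h(\mu'')$, where $c>0$. Give the remaining probability to the point $\mu_1$ determined by Bayes-plausibility. For small $c$, this point is a fully supported belief, and $h(\mu_1)=0$ because $h$ is affine. Thus $p$ is feasible at $\mu_1$. Since $p_t\in I_t(\nu)$ for all $t$, the number $\nu$ is a quantile at $\mu_1$, and $p$ solves \eqref{eq:revision} there by Lemma~\ref{lem:quantile}. Sender-preferred tie-breaking gives $D(\mu_1)\le0$. Together with \eqref{eq:offset}, this yields $\E_\eta D<0$, and \eqref{eq:identity} completes the proof.
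\end{proof}

\end{document}
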